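# A one-bin proof of the descent property of MAGPIE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhang, Li and Di on the ptychographic solver MAGPIE gives a formula for the coarse-grid proximal correction and shows that it is a descent direction on the fine grid. This note proves both assertions by one scalar argument. On each bin, the coarse problem asks for the weighted mean of two complex numbers, and the averaged fine-grid gradient is a positive multiple of their difference. The proof needs no commutation lemmas for the grid transfers and no derivative of the coarse objective.

**Keywords:** phase retrieval · ptychography · multigrid optimization · descent direction · weighted mean

## 1 Introduction

Ptychography recovers a complex-valued image from diffraction intensities recorded at overlapping positions of a probe [2]. The detector does not record phase, and the resulting fitting problem is nonconvex. Solvers in the Ptychographical Iterative Engine (PIE) family [3, 4] treat one probe position at a time, freezing the phase and solving a regularized quadratic problem.

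Multigrid optimization [5] supplements such steps with corrections from coarser grids, and was applied to ptychography in [6]. Zhang, Li and Di [1] combined the two approaches in MAGPIE, whose coarse model is built from probe-dependent weights. Their main theorem [1, Theorem 4.3] computes the coarse correction and proves its descent property. The classical descent lemma ([7]; see [8, Lemma 2.4]) does not apply directly. It requires the coarse gradient to equal the restricted fine gradient, and in MAGPIE these differ by a factor that varies between bins.

The only earlier proof I know is the one in [1]. The later blind variant [9] describes its coarse-correction bounds as inherited from [1], so I compare with [1] alone. That proof has four ingredients:

- the complex gradient of the proximal objective (Appendix B.2);
- two lemmas that move entrywise operations past the grid transfers (Lemmas E.1 and E.2);
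- a chain of seven vector identities, some involving division by the probe (Appendix H);
- an auxiliary proposition that determines the sign through a semidefinite form (Proposition H.1).

This note replaces them with one observation. Each bin has a current value $a\in\mathbb C$ and a target value $b\in\mathbb C$. **The coarse step moves from $a$ toward $b$, while the averaged gradient points from $b$ toward $a$.** Recording the two proportionality constants gives the formula, and their signs give descent. The weights, and the interpretation of $a$ as an intensity-weighted average, are due to [1]. The only other tool is the classical fact that a weighted mean minimizes a weighted sum of squared distances.

Section 2 fixes notation and Section 3 recalls the surrogate. Section 4 states the theorem and a corollary, and Section 5 gives two examples that mark their scope. The appendices contain complete proofs, which use no result from [1].

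## 2 Preliminaries

### 2.1 2D ptychographic phase retrieval

Fix one scanning region of $m\times m$ pixels, with $m$ even. The region index $k$ of [1] is suppressed. Let $Q\in\mathbb C^{m^2}$ be the probe, $d\ge0$ the measured intensities, and $\mathcal F$ the discrete Fourier transform. The operations $\odot$, $\oslash$ and $|\cdot|$ act entrywise, and $^*$ denotes the conjugate transpose. The revised exit wave and the local misfit are

$$
\mathcal R(z)=\mathcal F^{-1}\Big(\sqrt d\odot e^{i\theta(\mathcal F(Q\odot z))}\Big),\qquad
\Phi(z)=\tfrac12\|Q\odot z-\mathcal R(z)\|_2^2 .
$$

Here $\theta$ is the entrywise argument, with any convention at zero.

### 2.2 Grid transfers

The fine grid is partitioned into $2\times2$ bins, one for each coarse pixel. The restriction $I_h^H$ averages over each bin. The prolongation $I_H^h=4(I_h^H)^\top$ copies each coarse value to the four pixels of its bin. When a bin $B$ is fixed, write

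$$
\langle v\rangle=\tfrac14\sum_{r\in B}v_r,\qquad q=\langle Q\rangle,\qquad s=\langle|Q|^2\rangle .
$$

## 3 Surrogate Minimization

Freezing $R=\mathcal R(z^{(j)})$ at the current iterate gives the fine-grid surrogate

$$
\widetilde\Phi(z)=\tfrac12\|Q\odot z-R\|_2^2 .
$$

Fix any $z'\in\mathbb C^{m^2}$, not necessarily equal to $z^{(j)}$. Expanding the square gives

$$
\widetilde\Phi(z'+v)=\widetilde\Phi(z')+\operatorname{Re}(g^*v)+\tfrac12\|Q\odot v\|_2^2,
\qquad g=|Q|^2\odot z'-\overline Q\odot R. \tag{3.1}
$$

Thus $g$ is the complex gradient $(\nabla_{\operatorname{Re}z}+i\nabla_{\operatorname{Im}z})\widetilde\Phi(z')$ used in [1].

A fine-grid proximal step from $z'$ minimizes

$$
\widetilde\Phi(z)+\tfrac12u^\top|z-z'|^2. \tag{3.2}
$$

As in [1], the regularization vector $u$ is real and satisfies $u+|Q|^2>0$ entrywise. It need not be nonnegative.

## 4 MAGPIE

### 4.1 The coarse-grid model

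With $Q_H=I_h^HQ$, the weights of [1] are

$$
W_z=|Q|^2\oslash\big(I_H^hI_h^H|Q|^2\big),\quad
W_{\mathcal R}=(I_H^hQ_H)\odot W_z\oslash Q,\quad
W_u^H=|Q_H|^2\oslash\big(I_h^H|Q|^2\big).
$$

On a single bin these definitions read

$$
W_z=\frac{|Q|^2}{s},\qquad W_{\mathcal R}=\frac{q\,\overline Q}{s},\qquad W_u^H=\frac{|q|^2}{s}. \tag{4.1}
$$

The factor $Q$ in $W_{\mathcal R}$ has been cancelled, as intended in [1], so individual entries of the probe may vanish. The coarse data are

$$
z_H'=I_h^H(W_z\odot z'),\qquad R_H=I_h^H(W_{\mathcal R}\odot R),\qquad u_H=W_u^H\odot I_h^Hu .
$$

The coarse proximal step and its correction are

$$
\widehat z_H=\operatorname*{argmin}_{z_H}\ \tfrac12\|Q_H\odot z_H-R_H\|_2^2+\tfrac12u_H^\top|z_H-z_H'|^2,
\qquad e_H=\widehat z_H-z_H'. \tag{4.2}
$$

Let $\mu$ be the entry of $u_H$ on a given bin. The statement in [1] divides by $s$ and by

$$
|q|^2+\mu=\frac{|q|^2}{s}\,\big\langle |Q|^2+u\big\rangle . \tag{4.3}
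$$

It is therefore meaningful exactly when $q\ne0$ on every bin, and then both denominators are positive. This implicit hypothesis is made explicit below.

### 4.2 Descent properties of the coarse correction

**Theorem 4.1 (Descent property; [1, Theorem 4.3]).** *Suppose that $Q_H$ has no zero entry. For every $z'\in\mathbb C^{m^2}$, problem (4.2) has a unique minimizer, and*

$$
e_H=-|Q_H|^2\oslash\big(I_h^H|Q|^2\big)\oslash\big(u_H+|Q_H|^2\big)\odot\big(I_h^Hg\big). \tag{4.4}
$$

*Moreover, $g^*(I_H^he_H)$ is real and*

$$
g^*(I_H^he_H)\le0, \tag{4.5}
$$

*with equality if and only if $I_h^Hg=0$.*

Appendix A proves this by identifying the two points $a$ and $b$ of the introduction.

The same two points explain what the coarse step computes.

**Corollary 4.2 (Galerkin form and full step).** *Under the hypothesis of Theorem 4.1,*

$$
e_H=-\big(I_h^Hg\big)\oslash I_h^H\big(u+|Q|^2\big), \tag{4.6}
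$$

*and $z'+I_H^he_H$ minimizes (3.2) among all $z$ for which $z-z'$ is constant on each bin. If $u\ge0$, then*

$$
\widetilde\Phi(z'+I_H^he_H)\le\widetilde\Phi(z')+\tfrac12\,g^*(I_H^he_H). \tag{4.7}
$$

*If also $z'=z^{(j)}$, then (4.7) holds with $\Phi$ in place of $\widetilde\Phi$.*

The proof is in Appendix B. The corollary identifies the two-level correction as a Galerkin correction for (3.2). Such corrections and the decrease they produce are standard; see [8, Section 2.5] and [10, Lemma 4.1]. The last assertion uses the majorization argument of [11] and [1, Proposition 3.1], which is repeated in the proof.

## 5 Examples

### 5.1 A bin where the probe averages to zero

Take $m=2$, $Q=(1,1,-1,-1)$, $d=0$ and $z'=(1,1,1,1)$. Then $R=0$ and $g=(1,1,1,1)$. The objective in (4.2) vanishes identically, and the coefficient in (4.4) is $0/0$. One of the minimizers gives $e_H=1$, for which $g^*(I_H^he_H)=4$.

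So the hypothesis on $Q_H$ cannot be dropped without selecting a minimizer. Using either $0$ or (4.6) on such bins preserves (4.5), since each bin then still contributes a nonpositive term.

### 5.2 Three levels

Theorem 4.1 concerns a single coarse proximal step. Inequality (4.5) can fail when this step is replaced by the recursive solve of [1, Algorithm 3], which first applies a correction from the next grid and then takes a proximal step.

Take $m=4$, $d=0$ and $u=|Q|^2$. On three bins let $Q=1$ and $z'=7$. On the fourth let $Q=(13,13,-11,-11)$ and $z'=-1$. Then

$$
Q_H=u_H=(1,1,1,1),\quad R_H=0,\quad z_H'=(7,7,7,-1),\quad I_h^Hg=(7,7,7,-145).
$$

On both coarse grids, a proximal step halves its input. The one-pixel grid starts at $5$ and returns the correction $-\frac52$. Adding this to $z_H'$ and halving gives $\frac14(9,9,9,-7)$. Hence $e_H=-\frac14(19,19,19,3)$, and

$$
g^*(I_H^he_H)=-3\cdot7\cdot19+145\cdot3=36>0 .
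$$

This $u$ is admissible, but it is not the regularization used in the experiments of [1].

## 6 Conclusion

On each bin, the coarse step of MAGPIE is a weighted mean of a current value and a target value. This yields both assertions of the descent theorem. It also shows that, for nonnegative regularization, the full two-level correction from the current iterate cannot increase the local misfit.

## Appendix A. Proof for Theorem 4.1

Fix a bin and set

$$
a=\frac{\langle|Q|^2\odot z'\rangle}{s},\qquad b=\frac{\langle\overline Q\odot R\rangle}{s}.
$$

By (4.1), the entries of $z_H'$ and $R_H$ on this bin are $a$ and $qb$. By (3.1), $\langle g\rangle=s(a-b)$.

The entry $x$ of $z_H$ on this bin therefore enters (4.2) only through

$$
\tfrac12|q|^2\,|x-b|^2+\tfrac12\mu\,|x-a|^2 .
$$

Since $|q|^2+\mu>0$, completing the square shows that the unique minimizer is the weighted mean $(|q|^2b+\mu a)/(|q|^2+\mu)$. Subtracting $a$ gives the entry of $e_H$:

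$$
e=t\,(b-a)=-\frac ts\,\langle g\rangle,\qquad t=\frac{|q|^2}{|q|^2+\mu}>0 .
$$

This is (4.4). The contribution of the bin to $g^*(I_H^he_H)$ is

$$
4\,\overline{\langle g\rangle}\,e=-\frac{4t}{s}\,|\langle g\rangle|^2\le0,
$$

and it vanishes exactly when $\langle g\rangle=0$. Summing over the bins completes the proof. ∎

## Appendix B. Proof for Corollary 4.2

By (4.3), $t=s/(s+\langle u\rangle)$. Hence $e=-\langle g\rangle/(s+\langle u\rangle)$, which is (4.6).

By (3.1), adding a constant $c$ to $z'$ on the bin changes (3.2) by

$$
4\operatorname{Re}\big(\overline{\langle g\rangle}\,c\big)+2\big(s+\langle u\rangle\big)|c|^2
=2\big(s+\langle u\rangle\big)\big(|c-e|^2-|e|^2\big).
$$

This is smallest at $c=e$, which proves the minimization claim.

If $u\ge0$, then $t\le1$. By (3.1), adding $e$ on the bin changes $\widetilde\Phi$ by

$$
-\frac{4t}{s}|\langle g\rangle|^2+\frac{2t^2}{s}|\langle g\rangle|^2\le-\frac{2t}{s}|\langle g\rangle|^2 .
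$$

Summing over the bins gives (4.7).

Finally, consider the set $\{w:|\mathcal Fw|=\sqrt d\}$, which contains $R$. By Parseval's identity and the reverse triangle inequality in each Fourier coordinate, $\mathcal R(z)$ is a point of this set nearest to $Q\odot z$. Thus $\Phi\le\widetilde\Phi$ everywhere, with equality at $z^{(j)}$. For $z'=z^{(j)}$, inequality (4.7) therefore passes to $\Phi$. ∎
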